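\documentclass[12pt]{amsart}

\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{enumerate}

\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}[lem]{Theorem}
\newtheorem{prop}[lem]{Proposition}

\theoremstyle{definition}
\newtheorem{defn}[lem]{Definition}
\newtheorem{rem}[lem]{Remark}

\title[A short proof for multiple Walsh matrices]{A Short Proof of the Restricted Isometry Property for Multiple Walsh Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A sparse vector can be recovered from few linear measurements when the measurement matrix has the restricted isometry property. Au-Yeung established this property for a concatenation of randomly modulated Walsh matrices. We give a short, self-contained proof. It uses an unbiased estimator for the square of a mean, together with the inequalities of Hoeffding and H\"older. It needs no symmetrization, decoupling, covering numbers or concentration inequality for suprema. It also gives a better bound: with $N$ columns, sparsity $s$, level $\delta$ and failure probability $\epsilon$, it suffices to have $C\delta^{-2}s(\log^2(2s)\log(2N)+\log(1/\epsilon))$ rows.
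\end{abstract}

\maketitle

\section{Introduction and Motivation}

A signal with no short expansion in a single basis may have one in a union of several bases. Finding that expansion means finding a sparse solution of an underdetermined system $y=Ax$; the survey \cite{BDE} is a good introduction. The same system arises in compressed sensing, where $x$ is the signal and $y$ is a short list of measurements. In both settings one looks for the solution of least $\ell_1$ norm, and the standard guarantee of success is the following property. A vector is called $s$-sparse if it has no more than $s$ nonzero coordinates.

\begin{defn}
An $m\times N$ matrix $A$ has the restricted isometry property (RIP) of order $s$ and level $\delta_s$ if
\[ \big|\,\|Ax\|_2^2-1\,\big|\le \delta_s \quad\text{for every $s$-sparse unit vector } x\in\mathbb{R}^N. \]
\end{defn}

For example, the RIP of order $2s$ and level below $\sqrt2-1$ ensures that $\ell_1$ minimization recovers every $s$-sparse vector \cite{Candes}.

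Au-Yeung \cite{AuYeung} proved the RIP for a block matrix built from randomly modulated copies of a Walsh matrix. Our purpose is to prove that result from first principles. The only tail estimate we quote is Hoeffding's inequality for an average of real random variables.

\subsection{Application}
The motivation in \cite{AuYeung} is dimensionality reduction for face recognition. Krahmer and Ward \cite{KW} showed that a matrix with the RIP of order $C\log p$ and level $\delta/4$, once its columns are given random signs, preserves the squared lengths of $p$ prescribed vectors within a factor $1\pm\delta$ with high probability. By Theorem \ref{thm:tail} below, multiple Walsh matrices with $N$ columns give such an embedding with $O(\delta^{-2}\log p\,(\log\log p)^2\log N)$ rows.

\subsection{Notation}\label{sec:notation}
Logarithms are natural unless a base is shown, $u_+=\max(u,0)$, and $C$ denotes an absolute constant that may change between occurrences. As in \cite{AuYeung}, $\|S\|_\Gamma$ is the supremum of $|\langle Sx,y\rangle|$ over unit vectors $x,y$ supported on a common set $\Gamma$ of size at most $s$. The norm of a symmetric matrix is determined by its quadratic form, so
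\begin{equation}\label{eq:norm}
\|I-A^*A\|_\Gamma=\sup\Big\{\big|\,\|Ax\|_2^2-1\,\big| \colon x \text{ is $s$-sparse},\ \|x\|_2=1\Big\}.
\end{equation}

Let $m$ be a power of $2$, let $n\le m$, and let $W_n^m$ consist of the first $n$ columns of the $m\times m$ Hadamard--Walsh matrix. We use only that these columns are orthonormal and have entries $\pm1/\sqrt m$. Let $D_1,\dots,D_b$ be $m\times m$ diagonal matrices whose $mb$ diagonal entries are independent and uniform on $\{\pm1/\sqrt5,\ \pm3/\sqrt5\}$. The multiple Walsh matrix is
\begin{equation}\label{eq:A}
A=\big[\,D_1W_n^m \ \big|\ D_2W_n^m\ \big|\ \cdots\ \big|\ D_bW_n^m\,\big]\in\mathbb{R}^{m\times nb}.
\end{equation}
The diagonal entries are listed in \cite{AuYeung} as $\pm1,\pm3$, but the proofs there take their variance to be one. The factor $1/\sqrt5$ supplies this normalization, without which $E(A^*A)$ would be $5I$.

\subsection{Main results}
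We begin with the bound in expectation.

\begin{thm}\label{thm:mean}
There is an absolute constant $C$ with the following property. Let $A$ be the matrix \eqref{eq:A}, let $1\le s\le nb$, and put
\[ L=\log^2(2s)\cdot\log(2nb). \]
If $0<\delta_s\le1$ and $m\ge C\delta_s^{-2}sL$, then $E\|I-A^*A\|_\Gamma\le\delta_s$. Equivalently,
\begin{equation}\label{eq:mean}
E\|I-A^*A\|_\Gamma\le\sqrt{\frac{CsL}{m}}\qquad\text{whenever } m\ge CsL.
\end{equation}
\end{thm}

The second theorem controls the probability that the RIP fails.

\begin{thm}\label{thm:tail}
There is an absolute constant $C$ with the following property. Let $A$, $s$, $L$ and $\delta_s$ be as in Theorem \ref{thm:mean}, and let $0<\epsilon<1$. If
\[ m\ge C\delta_s^{-2}s\,\big(L+\log(1/\epsilon)\big), \]
then $\|I-A^*A\|_\Gamma<\delta_s$ with probability at least $1-\epsilon$.
\end{thm}

\begin{rem}
These statements contain both main theorems of \cite{AuYeung}, and they do not need the hypothesis $m\le nb$ made there. Indeed, if $2\le s\le nb$ and $\epsilon\le4/5$, then
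\begin{gather*}
L\le C\log^2(s)\log(mb)\log(nb),\qquad L\le C\log^4(nb),\\
L+\log(1/\epsilon)\le C\log^4(nb)\log(1/\epsilon),
\end{gather*}
and the right-hand sides are the three logarithmic factors in those theorems. The last two inequalities also hold for $s=1$ and $nb\ge2$. The restrictions on $s$ and $\epsilon$ are implicit in \cite{AuYeung}: the first factor vanishes at $s=1$, the third vanishes as $\epsilon\to1$, and the proof there takes $\epsilon<4/5$.
\end{rem}

\subsection{Related Work}
The proof in \cite{AuYeung} separates the diagonal and off-diagonal blocks of $I-A^*A$ and decouples the latter. It then applies a lemma of Rudelson and Vershynin \cite{RV}, a bilinear version of that lemma, and a concentration inequality in Banach spaces. Romberg and Neelamani \cite{RN} had used this scheme for Fourier blocks with Gaussian modulation. See \cite{ZGSL} for related models.

Since the rows of $A$ are independent, one symmetrization followed by the lemma of \cite{RV} would already shorten that argument. The difficulty would then lie inside the lemma, whose proof combines Dudley's entropy integral with two covering estimates. One comes from volume and the other from Maurey's empirical method \cite{Pisier}. Andersson and Str\"omberg \cite{AS} carry out the chaining directly, and Dirksen \cite{Dirksen} merges it with the concentration step. Both still need covering estimates, as does the approach through chaos processes \cite{KMR}.

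The work closest to ours is that of Haviv and Regev \cite{HR}, which builds on Bourgain \cite{Bourgain}. Their elementary proof for subsampled bounded unitary matrices selects a Maurey approximation at each scale, discards the rows on which it fails, sorts the other rows by magnitude, and truncates the increments. It requires on the order of
\[ \delta^{-2}\log^2(1/\delta)\cdot s\log^2(s/\delta)\log N \]
rows. Brugiapaglia, Dirksen, Jung and Rauhut \cite{BDJR} recast this method as generic chaining and remove the factor $\log^2(1/\delta)$. Their theorem covers bounded, independent, identically distributed complex rows with general covariance. A different mechanism, based on gradient and mirror descent, has recently been developed for related selection problems; see \cite{BIK}.

We keep Maurey sampling and a dyadic telescoping sum from these works, but we never select an approximation. We estimate each squared measurement \emph{without bias} and average over the sample. There is then no approximation error, no exceptional set of rows, and no sorting or truncation of increments. What remains is a second moment calculation for one real variable (Lemma \ref{lem:estimator}). The absence of bias also lets us stop at $O(s)$ samples for every $\delta$, which is why $\log(2s)$ replaces $\log(s/\delta)$.

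The other ingredients have precedents as well. Averaging a deviation inequality over a random surrogate is familiar from margin bounds \cite{SFBL} and from the PAC-Bayesian method, which Oliveira \cite{Oliveira} applied to lower tails of quadratic forms. Thresholded squares are used by Cai and Low \cite{CL} to estimate quadratic functionals. Lemma \ref{lem:exp} is a case of an inequality of Bercu and Touati \cite{BT}. Our contribution is the decomposition in Lemma \ref{lem:estimator} and the deduction of the RIP from it.

\section{Mathematical tools}

We need two lemmas about real random variables. The first is an exponential inequality in which no bound on the size of the summands appears.

\begin{lem}[Bercu and Touati]\label{lem:exp}
If $\xi_1,\dots,\xi_m$ are independent bounded random variables, then
\[ E\exp\left(\Big|\sum_{i=1}^m(\xi_i-E\xi_i)\Big|-\frac12\sum_{i=1}^m\big(\xi_i^2+E\xi_i^2\big)\right)\le2. \]
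\end{lem}

\begin{proof}
For real $u$, the number $1+u+u^2/2$ is positive, and so
\[ (1+u+u^2/2)\,e^{-u+u^2/2}\ge(1+u+u^2/2)(1-u+u^2/2)=1+u^4/4\ge1. \]
Hence $Ee^{\xi_i-\xi_i^2/2}\le1+E\xi_i+E\xi_i^2/2\le e^{E\xi_i+E\xi_i^2/2}$. Multiply over $i$, do the same for the variables $-\xi_i$, and use $e^{|u|}\le e^u+e^{-u}$.
\end{proof}

Let $\bar Z$ be the average of $k$ independent random variables in $[-1,1]$, each with mean $t$. Then
\begin{equation}\label{eq:hoeffding}
E(\bar Z-t)^2\le\frac1k,\qquad P\big((\bar Z-t)^2>\tau\big)\le2e^{-k\tau/2}\quad(\tau>0).
\end{equation}
The second bound is Hoeffding's inequality \cite{Hoeffding}. We use it to build an unbiased estimator of $t^2$ out of pieces, so that the pieces which read many samples are small.

\begin{lem}[Unbiased estimator of a square]\label{lem:estimator}
For every integer $J\ge1$ there are continuous functions $d_1,\dots,d_J$ on $[-1,1]^{2^J}$ with the following properties.
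\begin{enumerate}[(a)]
\item The function $d_j$ depends only on the first $2^j$ coordinates, and it vanishes identically if $2^j<2J$.
\item If the coordinates of $Z\in[-1,1]^{2^J}$ are independent, each with mean $t$, then, with $C_0=264$,
\[ \sum_{j=1}^J Ed_j(Z)=t^2,\qquad \sum_{j=1}^J2^j\,Ed_j(Z)^2\le C_0J\,(t^2+2^{-J}). \]
\end{enumerate}
\end{lem}

\begin{proof}
For $0\le j<J$, let $\bar z_j$ be the average of the first $2^j$ coordinates of $z$, and put
\[ h_j(z)=(\bar z_j^{\,2}-\tau_j)_+,\qquad \tau_j=4J\,2^{-j}. \]
Let $h_J(z)$ be the average of the first half of the coordinates multiplied by the average of the second half. Define $d_j=h_j-h_{j-1}$.

If $2^j<2J$, then $j<J$ and $\tau_j>1$, so $h_j=0$. This gives (a). In particular $h_0=0$, and the independence of the two halves gives $\sum_jEd_j(Z)=Eh_J(Z)=t^2$.

For the second moments, put $r_j=E(h_j(Z)-t^2)^2$. By \eqref{eq:hoeffding},
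\[ r_J\le(t^2+2^{1-J})^2-t^4=4\cdot2^{-J}(t^2+2^{-J}). \]
Now let $j<J$ and write $\bar Z_j=t+\eta$, so that
\[ h_j(Z)=\big(t^2-(\tau_j-\eta^2)+2t\eta\big)_+ . \]
If $\eta^2\le\tau_j$, then $\tau_j-\eta^2$ lies in $[0,\tau_j]$, and therefore
\[ |h_j(Z)-t^2|\le\min(t^2,\tau_j)+2|t\eta|. \]
Otherwise we use $|h_j(Z)-t^2|\le1$. By \eqref{eq:hoeffding} again,
\[ r_j\le2\min(t^2,\tau_j)^2+8t^2\,2^{-j}+2e^{-2J}. \]
The first term vanishes if $t=0$. If $t\ne0$, summing two geometric series gives
\[ \sum_{j<J}2^j\min(t^2,\tau_j)^2=4Jt^2\sum_{j<J}\min\Big(\frac{t^2}{\tau_j},\frac{\tau_j}{t^2}\Big)\le16Jt^2. \]
Since $e^{-2J}\le4^{-J}$, these bounds add up to
\[ \sum_{j=0}^J2^jr_j\le(40J+4)t^2+6\cdot2^{-J}\le44J(t^2+2^{-J}). \]
Finally, $Ed_j(Z)^2\le2r_j+2r_{j-1}$, so $\sum_{j=1}^J2^jEd_j(Z)^2\le6\sum_{j=0}^J2^jr_j$.
\end{proof}

\section{Proof of RIP in expectation (Theorem \ref{thm:mean})}

Both theorems come from one exponential moment bound, which holds for a larger class of matrices.

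\begin{prop}\label{prop:main}
Let $A$ be a real random $m\times N$ matrix with independent rows, with entries bounded in absolute value by $B/\sqrt m$, and with $E(A^*A)=I$. Let $1\le s\le N$, let $J\ge1$ be an integer with $2^J\ge B^2s$, and put
\[ \Delta=\|I-A^*A\|_\Gamma,\qquad M=\frac{m}{B^2s},\qquad c=\frac{8}{81C_0}. \]
Then for every $0<\delta\le1$,
\begin{equation}\label{eq:main}
E\exp\big(c\,\delta M(2\Delta-\delta)\big)\le(4N)^{J^2}.
\end{equation}
\end{prop}

\begin{proof}
Let $a_1,\dots,a_m\in[-1,1]^N$ be the rows of $(\sqrt m/B)A$, and let $V=\{\pm e_1,\dots,\pm e_N\}$ be the set of signed coordinate vectors. For each sequence $v=(v_1,\dots,v_{2^J})$ in $V$, use the functions of Lemma \ref{lem:estimator} to define
\[ d_{ij}(v)=d_j\big(\langle a_i,v_1\rangle,\dots,\langle a_i,v_{2^J}\rangle\big). \]
Throughout the proof, $E$ is the expectation over $A$ alone. Put $\lambda=2\delta/(9C_0J)$ and
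\begin{gather*}
X_j(v)=\lambda\Big|\sum_{i=1}^m\big(d_{ij}(v)-Ed_{ij}(v)\big)\Big|
-\frac{\lambda^2\,2^j}{2}\sum_{i=1}^m\big(d_{ij}(v)^2+Ed_{ij}(v)^2\big),\\
Y_j=\max_vX_j(v),\qquad Y=Y_1+\dots+Y_J.
\end{gather*}

\emph{Step 1: an upper bound for $Y$.}
Lemma \ref{lem:exp} with $\xi_i=2^j\lambda\,d_{ij}(v)$ gives $Ee^{2^jX_j(v)}\le2$. Since $X_j(v)$ depends on $v$ only through $v_1,\dots,v_{2^j}$, bounding the maximum by a sum gives
\[ Ee^{2^jY_j}\le2(2N)^{2^j}\le(4N)^{2^j}. \]
We have $Y_j=0$ unless $2^j\ge2J$, and over those indices the weights $J2^{-j}$ sum to at most $1$. By H\"older's inequality,
\begin{equation}\label{eq:upper}
Ee^{JY}\le\prod_{j\le J\colon 2^j\ge2J}\big(Ee^{2^jY_j}\big)^{J2^{-j}}\le(4N)^{J^2}.
\end{equation}

\emph{Step 2: a lower bound for $Y$.}
Fix an $s$-sparse unit vector $x$. Then $\|x\|_1\le\sqrt s$, so $x/\sqrt s$ is the mean of a probability distribution on $V$. Draw $v_1,\dots,v_{2^J}$ independently from this distribution, and write $E_v$ for the average over them. For each fixed value of $a_i$, the numbers $\langle a_i,v_1\rangle,\dots,\langle a_i,v_{2^J}\rangle$ are independent, lie in $[-1,1]$, and have mean $t_i=\langle a_i,x\rangle/\sqrt s$. Lemma \ref{lem:estimator} gives
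\[ \sum_jE_v\,d_{ij}(v)=t_i^2,\qquad \sum_j2^jE_v\,d_{ij}(v)^2\le C_0J(t_i^2+2^{-J}). \]
We may also apply $E$ to both relations, because it commutes with the finite average $E_v$. A maximum is at least an average, and $\lambda C_0J/2=\delta/9$. Hence, by the triangle inequality,
\[ Y\ge\sum_jE_vX_j(v)\ge\lambda\Big|\sum_i(t_i^2-Et_i^2)\Big|-\frac{\lambda\delta}{9}\sum_i\big(t_i^2+Et_i^2+2\cdot2^{-J}\big). \]
Here $\sum_it_i^2=M\|Ax\|_2^2$, $\sum_iEt_i^2=M$, and $m2^{-J}\le M$. Writing $\rho=\big|\,\|Ax\|_2^2-1\,\big|$ and using $\delta\le1$, we obtain
\[ Y\ge\lambda M\Big(\rho-\frac\delta9(\rho+4)\Big)\ge\frac49\lambda M(2\rho-\delta)=\frac{c\,\delta M}{J}(2\rho-\delta). \]
This holds for every outcome of $A$ and every $x$, and $Y$ does not depend on $x$. By \eqref{eq:norm}, it follows that $JY\ge c\,\delta M(2\Delta-\delta)$. Together with \eqref{eq:upper}, this proves \eqref{eq:main}.
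\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mean}]
Row $i$ of the matrix \eqref{eq:A} involves only the $i$-th diagonal entries of $D_1,\dots,D_b$, so the rows are independent. The entries are bounded by $B/\sqrt m$ with $B=3/\sqrt5$. The $(k,l)$ block of $E(A^*A)$ is $(W_n^m)^*E(D_kD_l)W_n^m$, which is the identity if $k=l$ and zero otherwise. Thus Proposition \ref{prop:main} applies with
\[ N=nb,\qquad M=\frac{5m}{9s},\qquad J=\lceil\log_2(2s)\rceil,\qquad\delta=\delta_s. \]
Since $J\le3\log(2s)$ and $\log(4N)\le2\log(2N)$, it gives
\begin{equation}\label{eq:walsh}
E\exp\big(c\,\delta_sM(2\Delta-\delta_s)\big)\le e^{18L}.
\end{equation}
By Jensen's inequality,
\[ E\Delta\le\frac{\delta_s}{2}+\frac{9L}{c\,\delta_sM}. \]
The right-hand side is at most $\delta_s$ when $m\ge C\delta_s^{-2}sL$ with $C=36/c$. Choosing $\delta_s=\sqrt{CsL/m}$ gives \eqref{eq:mean}.
\end{proof}

\section{Proof of the tail bound (Theorem \ref{thm:tail})}

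If $\Delta\ge\delta_s$, then $2\Delta-\delta_s\ge\delta_s$. Markov's inequality and \eqref{eq:walsh} therefore give
\[ P\big(\|I-A^*A\|_\Gamma\ge\delta_s\big)\le\exp\big(18L-c\,\delta_s^2M\big). \]
Since $M\ge m/(2s)$, this is at most $\epsilon$ when $m\ge C\delta_s^{-2}s\,(L+\log(1/\epsilon))$, again with $C=36/c$. \qed

\end{document}
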